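# Small Items Restore EF1 under Conflict Graphs of Maximum Degree at Most $n-2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of $m$ indivisible goods to $n$ agents with additive valuations, where every bundle must be independent in a conflict graph of maximum degree $\Delta<n$. Markakis and Samaris showed that a complete EF1 allocation exists when $m\le 2n-\Delta$, and that for $\Delta>2n/3$ one more item can rule it out. We ask whether existence returns once the value is spread over many items.

We prove that it does whenever $\Delta\le n-2$. It suffices that no item is worth more than a $2^{-8}n^{-10}$ fraction of any agent's total value, and the agents need not agree on anything. For $\Delta=n-1$, a fraction of $2^{-16}n^{-12}$ suffices if the graph contains no $K_n$. Without this condition, no positive fraction suffices for $n\ge4$. When $\Delta\le\min\{(1-\varepsilon)n,\,n-2\}$, we improve the fraction to $c_\varepsilon/(n\ln n)$, which for fixed $\varepsilon$ and $\Delta>2n/3$ is optimal up to a factor of $O(\log n)$. Our results concern existence, and we do not obtain a running time polynomial in $n$.

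## 1 Introduction

Envy-freeness up to one good (EF1) is a standard fairness criterion for indivisible items [Bud11]. It can always be met when every bundle is allowed [LMMS04]. The situation is different when some pairs of items cannot go to the same agent, as with overlapping shifts. Such restrictions are described by a *conflict graph* on the items [CKM+20, HH22]. If its maximum degree $\Delta$ is smaller than the number $n$ of agents, all items can be allocated, but possibly not in an EF1 manner.

Markakis and Samaris [MS26] studied how existence depends on the number $m$ of items. For additive valuations, they proved that EF1 is attainable when $m\le 2n-\Delta$, and also when $m\le2n$ and $\Delta\le 2n/3$. For every $\Delta$ with $2n/3<\Delta<n$, they gave a counterexample with $2n-\Delta+1$ items, each of value $1$ or $\sqrt2$.

These results locate the point at which failures begin. However, the counterexample rests on a parity argument about bundles of one, two or three items, and it says little about larger instances. This leads to our question.

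> *Do the failures also end? That is, does a complete EF1 allocation exist whenever each agent's value is spread over sufficiently many items?*

Some assumption on the values is needed, since any counterexample can be padded with worthless items. The question also does not reduce to approximate fairness. As the items get smaller, so does the envy that EF1 tolerates.

### 1.1 Our contribution

Call an instance *$\delta$-small* if no item is worth more than a $\delta$ fraction of any agent's total value. All our results are for additive valuations, which may differ arbitrarily between agents.

In Section 3 we determine the degrees for which the answer is positive. If $\Delta\le n-2$, every $\delta$-small instance with $\delta=2^{-12}(n-\Delta)^4n^{-10}$ has a complete EF1 allocation (Theorem 4). For $\Delta=n-1$, the same holds with $\delta=2^{-16}n^{-12}$ if the graph contains no $K_n$. If copies of $K_n$ are allowed, then for every $n\ge4$ there are counterexamples with arbitrarily small items (Proposition 1).

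In Section 4 we nearly determine how small the items must be. If $\Delta\le\min\{(1-\varepsilon)n,n-2\}$, then $\delta=c_\varepsilon/(n\ln n)$ suffices (Theorem 5), whereas $\delta=\sqrt2/n$ does not when $\Delta>2n/3$. For example, take $\Delta=\lfloor 0.9n\rfloor$ with $n$ large, and item values in $[1,2]$. Failures then begin at $m=2n-\Delta+1$ and end by $m=O(n\log n)$.

Both proofs use Igarashi's theorem [Iga23] that items on a path can be divided into EF1 intervals. That theorem does not involve conflicts. Our task is to arrange the items so that *every* EF1 division into intervals is feasible.

### 1.2 Further related work

Hummel and Hetland [HH22] proved that EF1 is attainable when every component of the graph has at most $n$ items. The following guarantees allow arbitrary graphs and any number of items, but assume common preferences.

- If all items have the same value, the Hajnal–Szemerédi theorem [HS70] gives EF1 for $\Delta<n$.
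- Haviv [Hav26] obtained EF1 for a common ranking of the items when $n\ge3\Delta-1$, using Haxell's bound on the strong chromatic number [Hax04].
- For identical valuations, Barman and Viswanathan [BV26] obtained $\frac12$-EF1 for $\Delta<n$.

The results closest to ours concern small items under a single valuation. Barman and Viswanathan [BV26] obtained $\frac1{1+7\varepsilon}$-EF1 for $\frac\varepsilon n$-small instances with $n\ge(\Delta+1)/\varepsilon$ and $\varepsilon\le0.1$. Pemmaraju and Srinivasan [PS08] used a random coloring with $n=\Delta+1$ colors to give each bundle nearly a $1-1/e$ fraction of the proportional share. Our guarantees need smaller items than these two results, but they are exact and allow different valuations.

Other works relax completeness [IMY25, EGI+26] or tolerate some conflicts [YY26].

## 2 Preliminaries

An instance consists of agents $[n]$ with $n\ge2$, a set $M$ of $m$ items, nonnegative additive valuations $v_1,\dots,v_n$, and a graph $G=(M,E)$ of maximum degree $\Delta<n$. We write $N(g)$ for the set of neighbors of $g$, and $N[g]=N(g)\cup\{g\}$.

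An *allocation* is a partition $(A_1,\dots,A_n)$ of all the items. It is *feasible* if every bundle is independent in $G$. It is *EF1* if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

**Definition 1.** For $\delta>0$, an instance is *$\delta$-small* if $v_i(g)\le\delta\,v_i(M)$ for every agent $i$ and item $g$.

An agent with $v_i(M)=0$ envies nobody, so we may replace her valuation by the nonzero valuation of another agent. If there is none, every feasible allocation is EF1. Hence we assume in the proofs that $v_i(M)=1$ for all $i$. Every EF1 allocation of a $\delta$-small instance then satisfies

$$v_i(A_i)\ge v_i(A_j)-\delta\quad\text{for all } i,j,\qquad\text{and therefore}\qquad v_i(A_i)>\tfrac1n-\delta. \tag{1}$$

### 2.1 Tools from fair division and probability

**Theorem 1** (Igarashi [Iga23]). *For every linear order of the items and all monotone valuations, there is an EF1 allocation whose bundles are intervals of the order.*

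**Theorem 2** (Steinitz lemma [GS80]). *Finitely many vectors in $[-\delta,\delta]^n$ with sum zero can be ordered so that all partial sums lie in $[-n\delta,n\delta]^n$.*

**Theorem 3** (Local lemma, in the form of [HSS11]). *Consider finitely many bad events determined by independent random variables, and let $0<y<1$. Suppose that each bad event shares variables with at most $L$ others and has probability at most $y(1-y)^L$. Then with positive probability no bad event occurs. Conditioned on this, an event $\mathcal E$ that shares variables with at most $\ell$ bad events has probability at most $(1-y)^{-\ell}\Pr[\mathcal E]$.*

We also use two standard inequalities [BLM13]. Hoeffding's inequality states that a sum of independent variables $X_j\in[0,b_j]$ exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_j b_j^2)$, and likewise for the lower tail.

For a random vector $X$, let $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, where the norm is Euclidean. If $X$ is a function of independent variables, and $X^{(z)}$ is obtained by resampling variable $z$, the Efron–Stein inequality states that $\operatorname{Var}X\le\frac12\sum_z\mathbb E\|X-X^{(z)}\|^2$.

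## 3 Degrees up to $n-1$

Throughout this section, $k=n-\Delta$.

**Theorem 4.** *A $\delta$-small instance with additive valuations has a feasible EF1 allocation if one of the following conditions holds:*

1. *$\Delta\le n-2$ and $\delta=2^{-12}k^4n^{-10}$;*
2. *$\Delta=n-1$, $G$ contains no $K_n$, and $\delta=2^{-16}n^{-12}$.*

We first find a coloring whose classes have nearly the same value to every agent, and in which many items could move to the next class. Theorem 1 then decides which of them move.

### 3.1 A stable random coloring

The colors are $1,\dots,n$, taken modulo $n$. Procedure 1 receives a weight $a(g)\ge0$ for every item. Its first phase is the usual one-round random coloring [MR02].

> **Procedure 1: Random Coloring$(G,a)$**
>
> 1. Every item $g$ independently draws a uniform color $\tau(g)$. It keeps this color if no neighbor drew the same one, and otherwise stays uncolored.
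> 2. Go through the uncolored items in nonincreasing order of $a$, with ties broken in a fixed way. Give each a uniform color among those not used by its colored neighbors.

The output is a proper coloring, and its distribution is invariant under permutations of the colors. One random choice can trigger a long cascade of later changes. We show that the order used in Phase 2 limits the expected effect of this cascade. The argument is in the spirit of path coupling [BD97].

Let $F$ map colorings, proper or not, to a Euclidean space, and assume that

$$\|F(\varphi)-F(\psi)\|\le a(g)\quad\text{whenever $\varphi$ and $\psi$ differ only at $g$.} \tag{2}$$

Phase 2 can be run from any partial coloring $\sigma$, even an improper one. Let $\Phi(\sigma)$ be the expected value of $F$ on the result, and let $U(\sigma)$ be the set of items uncolored in $\sigma$.

**Lemma 1.** *Suppose that $\sigma$ and $\sigma'$ agree outside $g$, and that $g$ is colored in $\sigma$. It may be colored or uncolored in $\sigma'$. Then*

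$$\|\Phi(\sigma')-\Phi(\sigma)\|\le a(g)+\frac1k\sum_{u\in N(g)\cap U(\sigma)}a(u).$$

*Proof.* We use induction on $|U(\sigma')|$. If this number is zero, the claim is (2). Otherwise, let $u$ be the first item of $U(\sigma')$ in the order of Phase 2. A subscript $c$ denotes the extension that gives $u$ color $c$.

If $u=g$, then $\Phi(\sigma')$ is an average of vectors $\Phi(\sigma'_c)$, and the induction hypothesis applies to each pair $\sigma,\sigma'_c$.

If $u\ne g$, then $u$ is also the first item of $U(\sigma)$. Let $L$ and $L'$ be its sets of available colors under $\sigma$ and $\sigma'$. Then

$$\Phi(\sigma')-\Phi(\sigma)=\mathbb E_{c\in L'}\big[\Phi(\sigma'_c)-\Phi(\sigma_c)\big]+\big(\mathbb E_{c\in L'}\Phi(\sigma_c)-\mathbb E_{c\in L}\Phi(\sigma_c)\big).$$

By induction, the first term satisfies the claimed bound with $u$ left out of the sum. If $u\notin N(g)$, then $L=L'$ and the second term vanishes. It remains to bound the second term by $a(u)/k$ when $u\in N(g)$.

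Let $d=|N(u)\cap U(\sigma)|$. Both lists have at least $n-(\Delta-d)=k+d$ colors, and each has at most one color that the other lacks. So the uniform distributions on them have total variation distance at most $1/(k+d)$.

Every item of $U(\sigma)$ has weight at most $a(u)$. The induction hypothesis, applied at $u$, therefore gives

$$\|\Phi(\sigma_c)-\Phi(\sigma_{c'})\|\le a(u)+\frac{d\,a(u)}k=\frac{k+d}{k}\,a(u)$$

for all colors $c,c'$. Multiplying the two bounds gives $a(u)/k$. ∎

**Lemma 2.** *If $F$ satisfies (2) and $\varphi$ is the output of Procedure 1, then $\operatorname{Var}F(\varphi)\le6(n/k)^2\sum_g a(g)^2$.*

*Proof.* Let $\sigma$ be the outcome of Phase 1. We have

$$\operatorname{Var}F(\varphi)=\mathbb E\operatorname{Var}(F(\varphi)\mid\sigma)+\operatorname{Var}\Phi(\sigma).$$

During Phase 2, the value of $\Phi$ on the current partial coloring is a martingale. When $u$ is colored, Lemma 1 shows that the possible next values are within distance $(1+\Delta/k)a(u)=(n/k)a(u)$ of each other. Hence this step has variance at most $\frac12(n/k)^2a(u)^2$. The first term is thus at most $\frac12(n/k)^2\sum_ga(g)^2$.

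For the second term, let $b(g)=a(g)+\frac1k\sum_{u\in N(g)}a(u)$. The adjacency matrix of $G$ has operator norm at most $\Delta$, so $\sum_gb(g)^2\le(n/k)^2\sum_ga(g)^2$.

Replace one draw $\tau(z)$ by an independent draw $\tau'(z)$. This can change $\sigma$ only on the set

$$Y=\{z\}\cup\{y\in N(z):\tau(y)\in\{\tau(z),\tau'(z)\}\}.$$

Applying Lemma 1 to one item at a time, we see that $\Phi$ changes by at most $\sum_{y\in Y}b(y)$. The square of this sum is at most $|Y|\sum_{y\in Y}b(y)^2$.

Given $\tau(z)$ and $\tau'(z)$, the neighbors of $z$ belong to $Y$ independently, each with probability at most $2/n$. So $\mathbb E|Y|\le3$, and $\mathbb E[|Y|\mathbf 1_{y\in Y}]\le8/n$ for $y\in N(z)$. By the Efron–Stein inequality,

$$\operatorname{Var}\Phi(\sigma)\le\frac12\sum_z\Big(3b(z)^2+\frac8n\sum_{y\in N(z)}b(y)^2\Big)\le\frac{11}2\sum_gb(g)^2.$$

Adding the two terms proves the lemma. ∎

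### 3.2 Movable items

An item of color $c$ is *movable* if none of its neighbors has color $c+1$. Let $S_c$ be the set of movable items of color $c$, and let $R_c$ be the rest of that color class. For a proper coloring,

$$S_{c-1}\cup R_c\cup S_c\ \text{ is independent for every } c. \tag{3}$$

Set $p=k/(2n)$ in case 1 of Theorem 4, and $p=1/(8n^2)$ in case 2. In both cases,

$$\sqrt\delta=\frac{pk}{32n^4}. \tag{4}$$

**Lemma 3.** *Under the assumptions of Theorem 4, Procedure 1 makes each item movable with probability at least $p$.*

*Proof.* Let $f$ be the number of colors missing from $N[g]$. By the symmetry of the colors, $g$ is movable with probability $\mathbb Ef/(n-1)$. In case 1, we always have $f\ge k-1\ge k/2$.

In case 2, we have $f\ge1$ if $g$ has degree at most $n-2$. Otherwise, since $G$ contains no $K_n$, the item $g$ has two nonadjacent neighbors. They draw the same color and both keep it with probability at least $\frac1n(1-\frac1n)^{2(n-1)}\ge\frac1{8n}$. When this happens, $f\ge1$. ∎

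We run Procedure 1 with the weights

$$a(g)=\sum_{h\in N[g]}w(h),\qquad\text{where}\quad w(h)=\Big(\sum_iv_i(h)^2\Big)^{1/2}. \tag{5}$$

Let $\mu_i$ be agent $i$'s expected value for the set of all movable items. By Lemma 3, $\mu_i\ge p$. A cyclic shift of the colors preserves movability, so $\mathbb Ev_i(S_c)=\mu_i/n$ and $\mathbb Ev_i(R_c)=(1-\mu_i)/n$. Let $\eta_i$ be the largest absolute deviation of one of the $2n$ values $v_i(S_c),v_i(R_c)$ from its mean.

**Lemma 4.** *With probability at least $1/2$, we have $\sum_i\eta_i\le5n^3\sqrt\delta/k$.*

*Proof.* Smallness gives $\sum_gw(g)^2\le n\delta$. Since $|N[g]|\le n$, the Cauchy–Schwarz inequality gives $\sum_ga(g)^2\le n^3\delta$.

Let $F$ list the values $v_i(S_c)$ and $v_i(R_c)$ for all $i$ and $c$. Recoloring $g$ can transfer only items of $N[g]$ between these sets, and transferring $h$ changes $F$ by a vector of norm $\sqrt2\,w(h)$. So $F/\sqrt2$ satisfies (2), and Lemma 2 gives $\operatorname{Var}F\le12n^5\delta/k^2$.

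By Markov's inequality, $\|F-\mathbb EF\|^2\le24n^5\delta/k^2$ with probability at least $1/2$. Finally, $\sum_i\eta_i\le\sqrt n\,\|F-\mathbb EF\|$. ∎

### 3.3 EF1 via a path

We order each $S_c$ by applying Theorem 2 to the vectors $(v_1(g),\dots,v_n(g))$, $g\in S_c$, after subtracting their average. For $x\in[0,1]$, let $P_c(x)$ consist of the first $\lfloor x|S_c|\rfloor$ items of $S_c$. The rounding costs at most $\delta$, so

$$|v_i(P_c(x))-x\,v_i(S_c)|\le(n+1)\delta\quad\text{for every agent } i. \tag{6}$$

> **Algorithm 1**
>
> 1. Run Procedure 1 with the weights (5), and order each $S_c$ as above.
> 2. Arrange the items from left to right as
> $$S_n\setminus P_n(\tfrac12),\ R_1,\ S_1,\ R_2,\ S_2,\ \dots,\ R_{n-1},\ S_{n-1},\ R_n,\ P_n(\tfrac12).$$
> 3. Return an EF1 allocation into intervals, as given by Theorem 1.

*Proof of Theorem 4.* We show that the output is feasible whenever the bound of Lemma 4 holds. Rename the agents so that agent $c$ holds the $c$-th interval from the left. Let $z_{c-1}$ and $z_c$ be the cuts that delimit this interval.

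For $1\le c<n$, let $\langle c,x\rangle$ be the cut that splits $S_c$ into $P_c(x)$ and its remainder. We set $S_0=S_n$ and $P_0=P_n$, and denote the two ends of the path by $\langle0,\frac12\rangle$ and $\langle n,\frac12\rangle$. Define

$$\gamma_c=\frac np\big(3\eta_c+(2n+3)\delta\big).$$

By Lemma 4 and (4),

$$\sum_c\gamma_c\le\frac{15n^4\sqrt\delta}{pk}+\frac{n^2(2n+3)\delta}{p}\le\frac{15}{32}+\frac5{1024}<\frac12.$$

The interval between $\langle c-1,x\rangle$ and $\langle c,y\rangle$ is $I=(S_{c-1}\setminus P_{c-1}(x))\cup R_c\cup P_c(y)$. By (6),

$$v_c(I)\le\frac1n+(y-x)\frac{\mu_c}n+3\eta_c+(2n+2)\delta.$$

If $y=x-\gamma_c$, this is at most $\frac1n-\delta$, because $\mu_c\ge p$. Together with (1), this gives:

$$A_c\text{ is not contained in any interval from }\langle c-1,x\rangle\text{ to }\langle c,x-\gamma_c\rangle. \tag{7}$$

Let $x_c=\frac12-\sum_{i\le c}\gamma_i$ and $y_c=\frac12+\sum_{i>c}\gamma_i$. All these numbers lie in $[0,1]$.

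Starting from $z_0=\langle0,x_0\rangle$, property (7) shows by induction that $z_c\ge\langle c,x_c\rangle$ for $c=1,\dots,n-1$. Starting from $z_n=\langle n,y_n\rangle$ and moving left, it shows that $z_c\le\langle c,y_c\rangle$ for $c=n-1,\dots,1$.

Thus each cut $z_c$ lies inside $S_c$ or at one of its ends. It follows that $A_c\subseteq S_{c-1}\cup R_c\cup S_c$, and the allocation is feasible by (3). ∎

**Tightness.** The condition on $K_n$ cannot be dropped. To show this, we add cliques to the $K_{n-1,3}$ counterexample of [IMY25], using the values of [MS26].

**Proposition 1.** *For all $n\ge4$ and $t\ge0$, there is an instance with $\Delta=n-1$, $m=(t+1)n+2$, and identical valuations with item values in $\{1,\sqrt2\}$, that has no feasible EF1 allocation.*

*Proof.* Take a complete bipartite graph with sides $X$ and $Y$ of sizes $n-1$ and $3$, together with $t$ disjoint copies of $K_n$. Items in $X$ have value $\sqrt2$, and all others have value $1$. In a feasible allocation, every agent receives value exactly $t$ from the cliques.

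Suppose that one agent holds all of $Y$. Her bundle is worth $t+2$ after the removal of any item. Some other agent holds at most one item of $X$, and so has value at most $t+\sqrt2$.

Suppose instead that $Y$ is split. Then some agent holds exactly one item of $Y$ and has value $t+1$. At most $n-2$ agents share $X$, so one of them holds at least two of its items. Her bundle is worth at least $t+\sqrt2$ after the removal of any item. In both cases EF1 fails. ∎

### 3.4 A further consequence of Algorithm 1

When $\Delta<n$, every copy of $K_n$ is a component of $G$. Such components do no harm as long as we leave them out when measuring smallness.

**Corollary 1.** *Let $\Delta<n$, and suppose that deleting all copies of $K_n$ leaves a $2^{-16}n^{-12}$-small instance. Then the original instance has a feasible EF1 allocation.*

*Proof.* Apply Theorem 4 to the remaining items. Then add the cliques one at a time, as in [BB18, HH22]. Eliminate envy cycles by permuting the bundles, which preserves feasibility and EF1. Let each agent pick her favorite remaining item of the clique, in an order in which she precedes everyone she envies.

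If $i$ picks before $j$, her envy toward $j$ does not grow. If she picks after $j$, she did not envy $j$ before, so removing $j$'s new item suffices. ∎

## 4 Degrees Bounded Away from $n$

In Algorithm 1, each cut must fall in a prescribed part of the path, and the errors of the agents add up. When $n-\Delta$ is linear in $n$, we can instead build a path on which every sufficiently short interval is independent.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Every $\frac{c_\varepsilon}{n\ln n}$-small instance with additive valuations and $\Delta\le\min\{(1-\varepsilon)n,\,n-2\}$ has a feasible EF1 allocation.*

Such a path corresponds to a power of a Hamilton path in the complement of $G$, as in work on Seymour's conjecture [KSS98]. Here it must also spread all $n$ valuations evenly.

Let $D=\lceil17/\varepsilon\rceil$. We choose $s_0$ sufficiently large in terms of $\varepsilon$, then $c_\varepsilon$ sufficiently small, and set $\delta=c_\varepsilon/(n\ln n)$. For $n<s_0$, the result follows from Theorem 4. Hence we assume that $n\ge s_0$.

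### 4.1 Reducing to constant degree

We first split the items into a sequence of blocks, each intended for a constant number $s$ of agents. Two blocks are *close* if they are equal or consecutive. Let $d(s)=(1-\varepsilon)s+s^{2/3}$.

**Lemma 5.** *There is a partition of $M$ into blocks $W_1,\dots,W_B$, with $s=n/B\in[s_0,2s_0)$, such that:*

1. *every item has at most $d(s)$ neighbors in each block close to its own;*
2. *$|B\,v_i(W_t)-1|\le\frac1{3D}$ for all $i$ and $t$.*

The proof adapts the repeated halving of Alon [Alo92] and is given in the Appendix.

### 4.2 Spreading the items over slots

Let $d=\lfloor d(s)\rfloor$ and $q=\lfloor(1-\varepsilon/2)s\rfloor$. For large $s_0$, we have $d\le q-D$. Block $W_t$ receives its own $q$ colors, $(t-1)q+1,\dots,tq$. In this section the colors are not cyclic.

Each item gets a color $c$ and a *level* $j\in[D]$, which place it in *slot* $(c-1)D+j$. The number of slots is

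$$T=BqD\le(1-\varepsilon/2)nD. \tag{8}$$

The thresholds $\theta(g,c,j)\in[0,1]$ in the following procedure are constants, to be fixed in Lemma 6.

> **Procedure 2: Random Slots**
>
> 1. Fix a partition of each block into $d+1$ independent sets. Each item independently draws a uniform permutation of its block's colors.
> 2. Process these sets in turn. Each item takes the first color in its permutation that no colored neighbor uses.
> 3. Draw independent uniform numbers $\xi_{g,j}\in[0,1]$ for $g\in M$ and $j\in[D]$.
> 4. For $j=1,\dots,D$, consider every item $g$ without a level, and let $c$ be its color. Give $g$ level $j$ if it has a neighbor of color $c+1$ and level $j-1$, or if $\xi_{g,j}\le\theta(g,c,j)$.

**Lemma 6.** *The thresholds can be chosen so that every item is uniformly distributed over the $qD$ slots of its block. Moreover, the slots of two conflicting items always differ by at least $D-1$.*

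*Proof.* We fix the thresholds for $j=1,\dots,D$ in turn. Consider an item $g$ and a color $c$ of its block. The probability that $g$ gets color $c$ and level $j$ is an affine function of $\theta(g,c,j)$, and it does not depend on the other thresholds of round $j$.

At $\theta(g,c,j)=1$, this probability is $(D-j+1)/(qD)\ge1/(qD)$, by our choices in the earlier rounds. So it suffices to show that it is at most $1/(qD)$ at $\theta(g,c,j)=0$. This is clear if $j=1$ or if $c$ is the last color.

Otherwise, $g$ has at most $d$ neighbors $u$ in the block that owns color $c+1$. For each of them, let $\mathcal E_u$ be the event that $u$ has color $c+1$ and level $j-1$. It has probability $1/(qD)$.

By induction on the level, $\mathcal E_u$ is determined by the numbers $\xi$ and the color classes $c+1,\dots,c+j-1$. Condition on this information. At least $q-D$ colors of $g$'s block lie outside this range, and $c$ is one of them. The conditional distribution of the coloring is invariant under permutations of these colors. Hence $g$ has color $c$ with conditional probability at most $1/(q-D)$. Therefore

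$$\sum_u\Pr[g\text{ has color }c\text{ and }\mathcal E_u\text{ occurs}]\le\frac d{q-D}\cdot\frac1{qD}\le\frac1{qD},$$

as required. In the last round we take all thresholds equal to $1$, so every item gets a level.

For the second claim, note that conflicting items have different colors. If the colors differ by at least $2$, the slots differ by more than $D$. If $g$ has color $c$ and its neighbor $u$ has color $c+1$, Step 4 ensures that the level of $g$ exceeds that of $u$ by at most $1$. So their slots differ by at least $D-1$. ∎

**Lemma 7.** *With positive probability, every agent values every slot between $(1-\frac1D)/T$ and $(1+\frac1D)/T$.*

*Proof.* By Lemmas 5 and 6, each expected slot value is within $1/(3DT)$ of $1/T$.

Let $G'$ consist of the edges of $G$ whose endpoints lie in close blocks. Its maximum degree is at most $3d$. The slot of an item depends only on the random choices of items within distance $d+D$ in $G'$.

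Both $d$ and $D$ are bounded in terms of $\varepsilon$. So we can greedily split $M$ into $K=K(\varepsilon)$ families, in each of which all pairwise distances in $G'$ exceed $2(d+D)$. The slots of the items in one family are mutually independent.

Fix an agent $i$, a slot of a block $W$, and a family. We have $\sum_{g\in W}v_i(g)^2\le\delta\,v_i(W)\le4s_0\delta/n$ and $T\le nD$. By Hoeffding's inequality, the family's contribution to the slot's value deviates from its mean by more than $1/(2KDT)$ with probability at most

$$2\exp\Big(-\frac1{8K^2D^4s_0\,n\delta}\Big)=2n^{-1/(8K^2D^4s_0c_\varepsilon)}.$$

There are at most $n^2DK$ such events. For small $c_\varepsilon$, with positive probability none occurs. Every slot value is then within $\frac1{3DT}+\frac1{2DT}<\frac1{DT}$ of $1/T$. ∎

### 4.3 Proof of Theorem 5

Take an outcome as in Lemma 7, and order the items by slot. Apply Theorem 1 to this order, and suppose that some bundle $A_j$ contains two conflicting items. By Lemma 6, it contains at least $D-2$ entire slots. We may assume that $\delta\le1/(nD)\le1/T$. Hence every agent $i$ has

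$$T\big(v_i(A_j)-\delta\big)\ge\big(1-\tfrac1D\big)(D-2)-1>D-4.$$

On the other hand, some bundle $A_i$ contains at most $T/n$ entire slots, and it meets at most two more. By (8) and the choice of $D$,

$$T\,v_i(A_i)\le\big(1+\tfrac1D\big)\big((1-\tfrac\varepsilon2)D+2\big)\le D-\tfrac{\varepsilon D}2+4<D-4.$$

This contradicts (1), so the allocation is feasible. ∎

**Tightness.** For $2n/3<\Delta<n$, the counterexample of [MS26] has more than $n$ items, each of value $1$ or $\sqrt2$. It is therefore $(\sqrt2/n)$-small. In this range of degrees, and for fixed $\varepsilon$, Theorem 5 is optimal up to a factor of $O(\log n)$.

We can now return to the number of items. If all values lie in $[1,\kappa]$, the instance is $(\kappa/m)$-small. Theorems 4 and 5 thus give the following.

**Corollary 2.** *Suppose that $\Delta\le n-2$ and $1\le v_i(g)\le\kappa$ for all $i$ and $g$. A feasible EF1 allocation exists if $m\ge2^8\kappa n^{10}$. If also $\Delta\le(1-\varepsilon)n$, it exists as soon as $m\ge\kappa n\ln n/c_\varepsilon$.*

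## 5 Conclusions

For $\Delta\le n-2$, every instance without a feasible EF1 allocation contains an item that carries an inverse-polynomial share of some agent's value. With values of bounded ratio, the failures that begin at $2n-\Delta+1$ items for $\Delta>2n/3$ are thus confined to a finite range of $m$. For $\Delta=n-1$ they can continue indefinitely, but only through copies of $K_n$.

Two questions remain open. The first is whether $\delta=c/n$, for an absolute constant $c$, suffices for all $K_n$-free graphs with $\Delta<n$. The second concerns computation. The last step of both constructions can be carried out by trying all $O(m^{n-1})$ choices of cuts and matching agents to intervals, but we do not know how to find the allocation in time polynomial in both $n$ and $m$.

## Appendix

### A Missing Parts from Section 4

*Proof of Lemma 5.* We start with the single block $M$ and $s=n$, for which property 1 holds. While $s\ge2s_0$, we split every block into two consecutive blocks and halve $s$.

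We show that each such step can preserve property 1 while multiplying every block's value, for every agent, by a factor between $\frac12(1-s^{-1/3})$ and $\frac12(1+s^{-1/3})$. The numbers $s^{-1/3}$ sum to at most $5s_0^{-1/3}$ over all steps. So for large $s_0$, property 2 holds throughout. In particular, every current block $W$ has $v_i(W)\ge s/(2n)$.

*Degrees.* Let every item independently choose one of the two halves of its block uniformly at random. Consider an item $g$ and a block $W$ close to its own. The corresponding bad event is that one half of $W$ receives more than $\frac12|N(g)\cap W|+\frac18s^{2/3}$ neighbors of $g$.

For large $s_0$ we have $d(s)\le s$, so this event has probability at most $2\exp(-s^{1/3}/32)$. It involves at most $s$ variables, and each variable occurs in at most $3s$ bad events. Hence Theorem 3 applies with $L=3s^2$ and $y=s^{-3}$, again for large $s_0$.

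Condition on the absence of bad events. Close new blocks come from close old blocks, and $\frac12d(s)+\frac18s^{2/3}\le d(s/2)$. Thus property 1 is preserved.

*Values.* Fix an agent $i$ and one half $H$ of a block $W$. Let $\rho=\frac12(1+1/s)$. By Theorem 3, under our conditioning every $S\subseteq W$ satisfies

$$\Pr[S\subseteq H]\le2^{-|S|}(1-s^{-3})^{-3s|S|}\le\rho^{|S|}.$$

For $\lambda\ge0$, expanding the product gives

$$\mathbb E\,e^{\lambda v_i(H)}=\mathbb E\prod_{g\in W}\big(1+(e^{\lambda v_i(g)}-1)\mathbf 1_{g\in H}\big)\le\prod_{g\in W}\big(1+(e^{\lambda v_i(g)}-1)\rho\big).$$

The right side is the moment generating function obtained when items join $H$ independently with probability $\rho$. Hoeffding's upper tail bound therefore applies. Since $\sum_{g\in W}v_i(g)^2\le\delta\,v_i(W)$, we obtain, for $c_\varepsilon\le1/64$,

$$\Pr\Big[v_i(H)>\big(\rho+\tfrac14s^{-1/3}\big)v_i(W)\Big]\le\exp\Big(-\frac{v_i(W)}{8s^{2/3}\delta}\Big)\le\exp\Big(-\frac1{16n\delta}\Big)\le n^{-4}.$$

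There are at most $n^2$ pairs $(i,H)$. So in some outcome, $v_i(H)\le\frac12(1+s^{-1/3})v_i(W)$ for all of them. The matching lower bound follows by applying this inequality to the other half. ∎
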